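\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\size}{\mathit{size}}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\rbody}{\mathit{rbody}}
\newcommand{\eq}{\mathit{eq}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\rot}{\mathit{rot}}
\newcommand{\inc}{\mathsf{inc}}
\newcommand{\dec}{\mathsf{dec}}
\newcommand{\zero}{\mathsf{zero}}
\newcommand{\tick}{\mathsf{tick}}
\newcommand{\num}[1]{\langle #1\rangle}

\title{The Limits of Cycle-Bounded Termination Analysis\\ for Logic Programs}
\author{Claude}
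\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cycle-bounded criterion of Calautti, Greco, Molinaro, and Trubitsyna is meant to guarantee that the bottom-up evaluation of a logic program with function symbols terminates. It examines the cyclic paths of the firing graph that repeat no edge, and requires that the size constraints of each be satisfiable and that some weighted sum of argument sizes not grow along it. We show that the criterion is unsound, even if all weights equal one, and we determine how far it can be repaired by examining longer paths. For linear programs, it is sound if every cyclic path is examined, and it is sound as it stands if the cycles of the firing graph are pairwise disjoint. For every other firing graph, no computable bound on the length of the examined paths makes it sound. In particular, this holds for programs with two rules and one predicate symbol. The class obtained by examining every cyclic path is $\Pi^0_1$-complete, and no recursively enumerable class of terminating programs contains it. The same negative results hold for unit weights when the number of rules is unrestricted.
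\end{abstract}

\noindent\textbf{Keywords:} answer set programming, function symbols, bottom-up evaluation, termination criteria, linear constraints, undecidability

\section{Introduction}

The bottom-up evaluation of a logic program with function symbols may derive infinitely many atoms, and no algorithm can tell in general whether it will. Answer set programming therefore relies on \emph{termination criteria}, that is, decidable conditions that guarantee a finite evaluation on every database.

Calautti et al.~\cite{CGMT16} proposed two criteria that measure an atom by a weighted sum of the sizes of its arguments. The \emph{rule-bounded} criterion compares the head and the body of each rule. The \emph{cycle-bounded} criterion compares the two ends of a cyclic path of rules, so that one rule may enlarge a term which another one shrinks. Each path may use its own weights. To keep the test finite, only the \emph{basic} cyclic paths, which repeat no edge of the firing graph, are examined. However, harmless cycles can combine into a harmful one.

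\begin{example}\label{ex:weights}
Let $\PP_{\ref{ex:weights}}$ consist of the rules
\[
\begin{array}{ll}
r_1:\ q(X,Y)\leftarrow p(X,Y). \qquad & r_3:\ p(X,f(f(Y)))\leftarrow s(f(X),Y).\\
r_2:\ s(X,Y)\leftarrow q(X,Y). & r_4:\ p(f(f(X)),Y)\leftarrow s(X,f(Y)).
\end{array}
\]
The basic cyclic paths are the rotations of $r_1r_2r_3$ and of $r_1r_2r_4$, and each can be executed on suitable terms. They change the argument sizes by $(-1,2)$ and $(2,-1)$, respectively. With weights $(2,1)$ for the former and $(1,2)$ for the latter, the weighted size stays constant. So the program is cycle-bounded. Yet, starting from the fact $p(f(a),a)$, the two cycles can alternate forever, and each round changes the sizes by $(1,1)$.\hfill$\Box$
\end{example}

Two repairs come to mind. One is to use the same weights for all paths. The other is to examine longer paths: in Example~\ref{ex:weights}, length six reveals the problem. One might expect paths of exponential length, or of some other computable length, to suffice, because the criterion is very demanding. It rejects a program as soon as the size constraints of \emph{one} examined path are unsatisfiable. This excludes the usual encodings of counter machines, in which an increment followed by a zero test is such a path. We prove that neither repair works, alone or in combination.

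\medskip\noindent\textbf{Contribution.}
\begin{itemize}
\item We give a non-terminating program with eight rules that is cycle-bounded with all weights equal to one. It refutes Theorems~4, 5, and~6 of~\cite{CGMT16} (numbered as in the arXiv version). The rule-bounded criterion is not affected.
\item We prove that a linear program terminates if it is \emph{fully cycle-bounded}, meaning that it passes the test without the restriction to basic paths (Theorem~\ref{th:sound}).
\item Our main result is a dichotomy on firing graphs (Theorem~\ref{th:dichotomy}). If the cycles of a graph $G$ are pairwise disjoint, the original criterion is sound for linear programs with firing graph $G$. Otherwise, for every computable function $F$ there is a non-terminating linear program $\PP$ with firing graph $G$ all of whose cyclic paths of length at most $F(\|\PP\|)$ pass the test. Thus the criterion is sound for one linear rule, while for two rules no computable length is enough.
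\item We show that no computable length is enough for unit weights either, if the number of rules is unrestricted. In both settings, passing the test on all paths is $\Pi^0_1$-complete, and no sound criterion with finitely checkable certificates, whatever its method, accepts all programs that pass (Theorem~\ref{th:complexity}).
\end{itemize}

The lower bounds rest on a simulation of counter machines in which a failed test never makes the size constraints unsatisfiable. Instead, it forces a certain term to have size zero, and the growth that the weights must compensate is at most proportional to the size of that term.

\medskip\noindent\textbf{Organization.}
Section~\ref{sec:prelim} recalls the criterion, and Section~\ref{sec:correct} examines its correctness. Section~\ref{sec:machines} develops the simulation, which Section~\ref{sec:unit} applies to unit weights and Section~\ref{sec:two} to fixed firing graphs. Section~\ref{sec:complexity} derives the dichotomy and the complexity results. Sections~\ref{sec:related} and~\ref{sec:conclusions} discuss related work and open questions.

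\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\cite{CGMT16}.

\medskip\noindent\textbf{Programs.}
A \emph{program} is a finite set of rules $A\leftarrow B_1,\dots,B_k$, where $A$ and the $B_i$ are atoms and every variable of $A$ occurs in some $B_i$. It is \emph{binary} if $k=1$ in every rule. We write $\|\PP\|$ for the number of symbols in $\PP$. A program $\PP$ is \emph{terminating} if the minimal model of $\PP\cup D$ is finite for every finite set $D$ of ground facts.

Each logical variable $X$ has an associated variable $x$ ranging over the non-negative integers. Sizes are given by
\[
\size(X)=x,\qquad \size(f(t_1,\dots,t_m))=m+\sum_{i=1}^m\size(t_i),
\]
so constants have size $0$. The size of an atom, or of a tuple of terms, is the vector of the sizes of its arguments. Its \emph{total size} is the sum of that vector.

\medskip\noindent\textbf{Firing graph.}
The \emph{firing graph} $\Omega(\PP)$ has the rules as nodes. There is an edge from $r$ to $r'$ if, after renaming apart, $\head(r)$ unifies with a body atom of $r'$. The set $\rbody(r)$ consists of the body atoms of $r$ that unify with the head of a rule in the strongly connected component (SCC) of $r$. A program is \emph{linear} if each $\rbody(r)$ has at most one element; we then write $\rbody(r)$ for that element when it exists. Binary programs are linear. A rule is \emph{relevant} if some variable of its head does not occur in $\body(r)\setminus\rbody(r)$.

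A \emph{cyclic path} of length $n\ge1$ is a sequence of rules $r_1\cdots r_n$ such that $(r_1,r_2),\dots,(r_{n-1},r_n)$ and $(r_n,r_1)$ are edges. It is \emph{basic} if these $n$ edges are distinct, and \emph{relevant} if all its rules are. A directed graph \emph{has disjoint cycles} if every SCC that contains an edge induces a single simple cycle, possibly a self-loop.

\medskip\noindent\textbf{Cycle constraints.}
Let $\pi=r_1\cdots r_n$ be a cyclic path of a linear program, with its $n$ rule occurrences renamed apart. For $1\le i<n$, let $\theta_i$ be an idempotent most general unifier of $\head(r_i)$ and $\rbody(r_{i+1})$. Then $\eq(\pi)$ is the set of equations $x=\size(t)$, for $X/t\in\theta_i$ and $1\le i<n$.

\begin{definition}[Cycle-bounded paths and programs]\label{def:cb}
The path $\pi$ is \emph{non-increasing} if there is a vector $\alpha$ of positive integers such that
\[
\alpha\cdot\size(\rbody(r_1))\ \ge\ \alpha\cdot\size(\head(r_n))
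\]
for every solution of $\eq(\pi)$. It is \emph{cycle-bounded} if it is non-increasing and $\eq(\pi)$ has a solution. It is \emph{cycle-size-bounded} if, in addition, $\alpha=(1,\dots,1)$ can be chosen.

A linear program is \emph{cycle-bounded} (\emph{cycle-size-bounded}) if all its relevant basic cyclic paths are. It is \emph{fully} cycle-bounded (cycle-size-bounded) if all its relevant cyclic paths are.\hfill$\Box$
\end{definition}

The terms ``non-increasing'' and ``fully'' are ours; the other notions are those of~\cite{CGMT16}.

The equations $\eq(\pi)$ record only sizes, so a variable may stand for one term in the body of a rule and for another term of the same size in its head. We say that $r$ \emph{links} a ground atom $A$ to a ground atom $A'$ if there are ground substitutions $\beta,\gamma$ for the variables of $r$ such that $\rbody(r)\beta=A$, $\head(r)\gamma=A'$, and $\size(X\beta)=\size(X\gamma)$ for each variable $X$.

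\begin{lemma}\label{lem:eq}
Let $\pi=r_1\cdots r_n$ be a cyclic path of a linear program.
\begin{enumerate}
\item[(a)] Every solution of $\eq(\pi)$ satisfies $\size(\head(r_i))=\size(\rbody(r_{i+1}))$ for $1\le i<n$.
\item[(b)] If $r_i$ links $A_{i-1}$ to $A_i$ for $1\le i\le n$, then $\eq(\pi)$ has a solution in which $\size(\rbody(r_1))=\size(A_0)$ and $\size(\head(r_n))=\size(A_n)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) In a solution, $\size(t\theta_i)=\size(t)$ for every term $t$, by induction on $t$. Now use that $\theta_i$ unifies the two atoms.

(b) Let $\beta_i,\gamma_i$ be the substitutions for $r_i$, and set $x=\size(X\beta_i)=\size(X\gamma_i)$ for each variable $X$ of $r_i$. The substitution $\eta=\gamma_i\cup\beta_{i+1}$ unifies $\head(r_i)$ and $\rbody(r_{i+1})$. Since $\theta_i$ is an idempotent most general unifier, $X\eta=t\eta$ for each $X/t\in\theta_i$. Taking sizes gives the required equation.
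\end{proof}

A \emph{size run} along a sequence $r_1\cdots r_n$ of binary rules is a sequence of vectors $v_0,\dots,v_n$ such that, for each $i$, some values of the integer variables give the body of $r_i$ size $v_{i-1}$ and its head size $v_i$. By Lemma~\ref{lem:eq}(a), a cyclic path of a binary program is non-increasing with weights $\alpha$ if $\alpha\cdot v_0\ge\alpha\cdot v_n$ in all size runs along it.

\section{Correctness of the Criterion}\label{sec:correct}

Example~\ref{ex:weights} exploits the freedom to choose different weights for different paths. The next example does not.

\begin{example}\label{ex:unit}
The program $\PP_{\ref{ex:unit}}$ has the following rules, for $i\in\{0,1\}$:
\[
\begin{array}{llcl}
c_i: & q_i(X,Y,W) &\leftarrow& p_i(X,Y,W).\\
d_i: & s_i(X,Y,W) &\leftarrow& q_i(X,Y,W).\\
e_i: & p_i(Y,X,W) &\leftarrow& s_i(X,Y,W).\\
t_i: & p_{1-i}(U,a,g(U,f(W))) &\leftarrow& s_i(a,U,g(f(a),W)).
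\end{array}
\]
Rule $t_i$ increases the total size by $u$. The other rules preserve it.\hfill$\Box$
\end{example}

\begin{theorem}\label{th:unsound}
The program $\PP_{\ref{ex:unit}}$ is cycle-size-bounded, and hence cycle-bounded, but it is not terminating.
\end{theorem}
\begin{proof}
A basic cyclic path uses each of the edges $(c_0,d_0)$ and $(c_1,d_1)$ at most once. So it is a rotation of $c_id_ie_i$ or of $c_0d_0t_0c_1d_1t_1$. With $U=W=a$, rule $t_i$ links two atoms of size $(0,0,3)$. The other rules link any two atoms of that size with the appropriate predicate symbols. As $t_0$ and $t_1$ are never adjacent, Lemma~\ref{lem:eq}(b) shows that the constraints of all these paths are satisfiable.

Rotations of $c_id_ie_i$ preserve the total size. Each rotation of the longer path contains a segment $t_ic_{1-i}d_{1-i}t_{1-i}$. In a size run, the first two arguments have sizes $(u,0)$ after $t_i$ and $(0,u')$ before $t_{1-i}$, where $u$ and $u'$ are the sizes of $U$ in these two rules. The two pairs are equal, so the increase in total size is $u+u'=0$.

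Finally, $c_id_ie_ic_id_it_i$ derives $p_{1-i}(f(a),a,g(f(a),f^{n+1}(a)))$ from $p_i(f(a),a,g(f(a),f^n(a)))$ for every $n\ge0$. So one such fact yields an infinite minimal model.
\end{proof}

No rule occurs twice in a basic cyclic path of $\PP_{\ref{ex:weights}}$ or $\PP_{\ref{ex:unit}}$. Hence these counterexamples do not depend on how repeated rules are renamed.

Soundness is recovered when all cyclic paths are examined. The proof is the classical combination of K\"onig's and Dickson's lemmas, as in~\cite{KM69}.

\begin{theorem}[Soundness]\label{th:sound}
A linear program whose relevant cyclic paths are all non-increasing is terminating. In particular, every fully cycle-bounded linear program is terminating.
\end{theorem}
\begin{proof}
Fix $D$ and let $I$ be the minimal model of $\PP\cup D$. A rule \emph{produces} $A$ if it has a ground instance with head $A$ and body contained in $I$. We show, in topological order, that each SCC $\CC$ produces finitely many atoms.

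Let $S$ be the finite set consisting of $D$ and the atoms produced by earlier SCCs. For $r\in\CC$, every instance in $I$ of an atom of $\body(r)\setminus\rbody(r)$ belongs to $S$. Therefore the non-relevant rules of $\CC$ produce finitely many atoms. Let $S'$ be $S$ together with these atoms.

Write $A\to_rA'$ if $r\in\CC$ is relevant and has a ground instance with body contained in $I$, head $A'$, and $A$ as the instance of $\rbody(r)$. Each atom has finitely many successors, since the other body atoms range over $S$. An instance in $I$ of $\rbody(r)$, with $r\in\CC$, can be produced only by $\CC$ or by earlier SCCs. By induction on the stage at which it is first derived, it is reachable from $S'$. Hence so is every atom produced by $\CC$.

Suppose that $\CC$ produces infinitely many atoms. By K\"onig's lemma there is an infinite path $A_0\to A_1\to\cdots$ of distinct atoms, and some rule $r$ is applied to infinitely many of them. Only finitely many atoms over the symbols of $\PP\cup D$ have a given size. So, by Dickson's lemma, $r$ is applied to atoms $A_i$ and $A_j$ with $i<j$, $\size(A_i)\le\size(A_j)$ componentwise, and $\size(A_i)\ne\size(A_j)$. The rules leading from $A_i$ to $A_j$ form a relevant cyclic path. By Lemma~\ref{lem:eq}(b), this path is not non-increasing, a contradiction.
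\end{proof}

\begin{corollary}\label{cor:disjoint}
A linear cycle-bounded program whose firing graph has disjoint cycles is terminating.
\end{corollary}
\begin{proof}
Every relevant cyclic path is a power $\pi^k$ of a relevant basic one. A solution of $\eq(\pi^k)$ restricts to a solution for each copy of $\pi$, and sizes agree between consecutive copies by Lemma~\ref{lem:eq}(a). So the weights for $\pi$ also work for $\pi^k$, and Theorem~\ref{th:sound} applies.
\end{proof}

\section{Simulating Counter Machines}\label{sec:machines}

A \emph{machine} is a deterministic two-counter machine that starts with both counters at zero and clears them before halting. Each instruction other than the halting one either increments a counter, or branches on whether a counter is zero and decrements it if it is not. The halting problem for machines is $\Sigma^0_1$-complete~\cite{Minsky67}. We fix a machine $M$ and translate it into a graph whose nodes all perform the same operation, at different places on a ring of counters.

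\medskip\noindent\textbf{Removing positivity tests.}
Consider three counters with rational values. The operations $\inc_i$ and $\dec_i$ add $1$ and $-1$ to counter $i$ and are always allowed. The operation $\zero_i$ is allowed only if counter $i$ is zero, and $\tick$ does nothing.

We build a graph $\Gamma_0$ whose nodes are labeled by operations. It has a $\tick$ node for each instruction of $M$, and that of the halting instruction is called $\mathit{stop}$. A further $\tick$ node $\mathit{start}$ leads through $\zero_1\,\zero_2\,\zero_3$ to the first instruction. An increment of counter $i$ leads to its successor through a new $\inc_i$ node, and a zero branch through a new $\zero_i$ node. A decrement branch leads to its successor through a new subgraph whose walks spell the words of
\[
\dec_i\,(\dec_i\,\inc_3)^*\,\zero_i\,(\inc_i\,\dec_3)^*\,\zero_3 .
\]
If counter $3$ is zero, this subgraph can be crossed exactly when counter $i$ is a positive integer, and the net result is to decrement counter $i$. Finally, we subdivide every edge by a new $\tick$ node.

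Thus, if a walk of $n$ nodes from $\mathit{start}$ to $\mathit{stop}$ is allowed from some counter values, then $M$ halts within $n$ steps. Conversely, if $M$ halts, some such walk leads from $(0,0,0)$ to $(0,0,0)$.

\medskip\noindent\textbf{A ring of counters.}
Ring indices are taken modulo $36$. A \emph{state} is a function $c:\mathbb{Z}_{36}\to\mathbb{Q}$ such that $c(j+18)=-c(j)$ for all $j$. Let $\delta_o$ be the state with value $1$ at $o$, value $-1$ at $o+18$, and value $0$ elsewhere. An \emph{offset} $o\in\mathbb{Z}_{36}$ is \emph{enabled} in $c$ if $c(o+2)=0$. Executing it then yields $c+\delta_o$.

The graph $\Gamma$ consists of two copies $\Gamma^+,\Gamma^-$ of $\Gamma_0$, two new nodes $z^+,z^-$, and the edges
\[
\mathit{stop}^+\to z^+\to\mathit{start}^-,\qquad \mathit{stop}^-\to z^-\to\mathit{start}^+ .
\]
Exchanging signs maps each node or edge to its \emph{twin}. We give each node $q$ an offset $o(q)\in\{0,\dots,35\}$. For $z^+$ and the nodes of $\Gamma^+$ it is as follows, where $i\in\{1,2,3\}$:
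\[
\begin{array}{c|ccccc}
q & \inc_i & \dec_i & \zero_i & \tick & z^+\\ \hline
o(q) & 6i-4 & 6i+14 & 6i-6 & 1 & 5
\end{array}
\]
The offsets of twins differ by $18$.

A walk $q_1\cdots q_n$ in $\Gamma$, with $n\ge1$, is \emph{closed} if $(q_n,q_1)$ is an edge; this edge then counts among its edges. The walk is \emph{executable} from $c$ if its offsets can be executed in order starting from $c$. Its \emph{effect} is $\sum_i\delta_{o(q_i)}$.

\begin{lemma}\label{lem:ring}
\begin{enumerate}
\item[(a)] If $M$ halts, then $\Gamma$ has a closed walk through $z^+$ that is executable from the zero state, has effect zero, and uses every edge as often as its twin.
\item[(b)] If a walk of $n$ nodes contains both $z^+$ and $z^-$ and is executable from some state, then $M$ halts within $n$ steps.
\item[(c)] Every closed walk through $z^+$, and every walk with effect zero, contains both $z^+$ and $z^-$.
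\end{enumerate}
\end{lemma}
\begin{proof}
Regard $c(6i-4)$ as counter $i$ in $\Gamma^+$, and $c(6i+14)$ as counter $i$ in $\Gamma^-$. In each copy, $\inc_i$ and $\dec_i$ change counter $i$ as intended, no other node changes it, and $\zero_i$ is enabled exactly when it is zero. Modulo $18$, all other nodes test one of the indices $3,4,7,10,16$, and no offset is congruent to any of these. So these other nodes are always enabled in an execution from the zero state.

(a) Let $\omega$ be a walk of $\Gamma_0$ from $\mathit{start}$ to $\mathit{stop}$ that leads from $(0,0,0)$ to $(0,0,0)$. Then $\omega^+z^+\omega^-z^-$ is closed and executable from the zero state. It uses twins equally often, and twin nodes have opposite effects.

(b) Between two consecutive visits to $\{z^+,z^-\}$, the walk crosses a copy of $\Gamma_0$ from $\mathit{start}$ to $\mathit{stop}$ and passes all its tests.

(c) The first claim holds because the only way out of $\Gamma^-$ is through $z^-$. A walk with effect zero has at least two nodes. Every edge has a $\tick$ endpoint, so the walk contains a $\tick$ node. Only $\tick$ nodes change $c(1)$, upwards in $\Gamma^+$ and downwards in $\Gamma^-$. Hence the walk meets both copies, and so contains $z^+$ or $z^-$. Only these two nodes change $c(5)$, in opposite directions, so it contains both.
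\end{proof}

\noindent\textbf{From states to terms.}
Fix a variable $U$. For a term $t$ and an integer $n\ge0$, let
\[
\lo(t)=g(f(a),t),\qquad \hi(t)=g(U,f(t)),\qquad \num{n}=g(f(a),f^n(a)).
\]
Then $\size(\hi(t))=\size(\lo(t))+u$. We use two instances of these terms.
\begin{itemize}
\item For $U=f(a)$ and $t=f^n(a)$, they are $\num{n}$ and $\num{n+1}$. These occur in actual derivations.
\item For $U=t=a$, they are $s=g(f(a),a)$ and $s'=g(a,f(a))$, both of size $3$. These serve to satisfy $\eq(\pi)$.
\end{itemize}

For an offset $o$ we define two tuples of terms $B_o$ and $H_o$, indexed by $\mathbb{Z}_{36}$:
\[
\begin{array}{c|ccccc}
\text{position} & o & o+18 & o+2 & o+20 & \text{any other } j\\ \hline
B_o & \lo(X_o) & \hi(X_{o+18}) & X_{o+2} & X_{o+2} & X_j\\
H_o & \hi(X_o) & \lo(X_{o+18}) & X_{o+2} & X_{o+2} & X_j
\end{array}
\]

\begin{lemma}\label{lem:gadget}
\begin{enumerate}
\item[(a)] For all values of the integer variables, the vectors $y=\size(B_o)$ and $y'=\size(H_o)$ satisfy $y_{o+2}=y_{o+20}$ and $y'=y+u\delta_o$. If $u>0$, then $o$ is enabled in the state $c_y$ given by $c_y(j)=(y_j-y_{j+18})/(2u)$, and $c_{y'}=c_y+\delta_o$.
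\item[(b)] Let $o$ be enabled in an integer-valued state $c$, and let $N$ be an integer with $N+c(j)\ge1$ for all $j$. Some ground substitution with $U=f(a)$ maps $B_o$ to $(\num{N+c(j)})_j$ and $H_o$ to $(\num{N+c(j)+\delta_o(j)})_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) is read off the table, using $\delta_o(j)-\delta_o(j+18)=2\delta_o(j)$. For (b), take $X_o=f^{N+c(o)}(a)$, $X_{o+18}=f^{N+c(o+18)-1}(a)$, and $X_j=\num{N+c(j)}$ otherwise. The repeated variable causes no conflict, because $c(o+2)=c(o+20)=0$.
\end{proof}

\section{Programs with Unit Weights}\label{sec:unit}

We first turn $\Gamma$ into a program directly. For each node $q$, the program $\UU_M$ has predicate symbols $p_q,p'_q$ of arity $38$ and one \emph{node rule}:
\[
\begin{array}{ll}
p'_q(U,W,H_{o(q)})\leftarrow p_q(U,W,B_{o(q)}) & \text{if } q\ne z^+,\\[2pt]
p'_q(U,\hi(W),H_{o(q)})\leftarrow p_q(U,\lo(W),B_{o(q)})\quad & \text{if } q=z^+.
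\end{array}
\]
For each edge $(q,q')$ it has an \emph{edge rule} $p_{q'}(Y_1,\dots,Y_{38})\leftarrow p'_q(Y_1,\dots,Y_{38})$.

\begin{theorem}\label{th:unit}
If $M$ halts, then $\UU_M$ is not terminating. If $M$ does not halt within $\ell$ steps, then every cyclic path of $\UU_M$ of length at most $\ell$ is cycle-size-bounded.
\end{theorem}
\begin{proof}
Suppose that $M$ halts. Let $q_1\cdots q_n$ be the closed walk of Lemma~\ref{lem:ring}(a), and let $N=n+1$. By Lemma~\ref{lem:gadget}(b), following this walk derives
\[
p_{q_1}(f(a),\num{m'},\num{N},\dots,\num{N})\quad\text{from}\quad p_{q_1}(f(a),\num{m},\num{N},\dots,\num{N})
\]
for every $m\ge0$ and some $m'>m$. So $\UU_M$ is not terminating.

Now suppose that $M$ does not halt within $\ell$ steps, and let $\pi$ be a cyclic path of length at most $\ell$. It alternates between node rules and edge rules, and its node rules form a closed walk $\omega$ in $\Gamma$.

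In a node rule, substitute $a$ for $U$ and for the variables under $\lo$ and $\hi$, and substitute $s$ for the other variables. Both resulting atoms have size $(0,3,\dots,3)$. An edge rule links any two atoms of this size with the appropriate predicate symbols. By Lemma~\ref{lem:eq}(b), $\eq(\pi)$ is satisfiable.

In a size run along $\pi$, the size $u$ of the first argument is constant, and the total size increases by $u$ times the number of occurrences of $z^+$ in $\omega$. Suppose this increase is positive. Then $u>0$, so $\omega$ is executable by Lemma~\ref{lem:gadget}(a). Also, $\omega$ passes through $z^+$. By parts (c) and (b) of Lemma~\ref{lem:ring}, $M$ halts within $\ell$ steps, a contradiction.
\end{proof}

\section{Programs with a Fixed Firing Graph}\label{sec:two}

The firing graph of $\UU_M$ contains the control of $M$. We now move the control into the arguments, so that two rules $\rho_0$ and $\rho_1$ suffice. Both rules rotate the ring by one position, and $\rho_1$ first executes offset $0$. A sequence of rules is then a word over $\{0,1\}$, and the distances between its letters $1$ will name edges of $\Gamma$. The difficulty is that every nonempty word is a cyclic path. So even words that describe no computation need satisfiable constraints and suitable weights.

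\medskip\noindent\textbf{Encoding walks as words.}
List the edges of $\Gamma$ in twin pairs $\varepsilon_1^\pm,\dots,\varepsilon_J^\pm$, and let $K=72(J+1)$. If $\varepsilon_j^\pm$ leads from $q$ to $q'$, put
\[
k(\varepsilon_j^\pm)=K\pm72j+o(q')-o(q).
\]
Since $|o(q')-o(q)|\le35$, the function $k$ is injective and $37\le k(\varepsilon)<2K$ for every edge $\varepsilon$. Moreover,
\begin{equation}\label{eq:mod}
k(\varepsilon)\equiv o(q')-o(q)\pmod{36}\qquad\text{for }\varepsilon=(q,q').
\end{equation}
The \emph{code} of $\varepsilon$ is the word $[\varepsilon]=1\,0^{k(\varepsilon)-1}$. The finite set $\Phi$ of \emph{forbidden words} consists of
\begin{itemize}
\item the word $1\,0^{2K}$;
\item the words $1\,0^{m-1}\,1$, where $1\le m\le2K$ and $m$ is not a value of $k$;
\item the words $[\varepsilon]\,[\varepsilon']\,1$, where $\varepsilon'$ does not begin at the node where $\varepsilon$ ends.
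\end{itemize}
Let $\Lambda$ be the set of nonempty proper prefixes of forbidden words. All of them begin with $1$.

\medskip\noindent\textbf{The two rules.}
Each $\lambda\in\Lambda$ gets an argument, called \emph{register} $\lambda$, and a variable $R_\lambda$. For $\sigma\in\{0,1\}$, the terms in this register in the body and in the head of $\rho_\sigma$ are
\[
S^\sigma_\lambda=\begin{cases}a&\text{if }\lambda\sigma\in\Phi,\\ R_\lambda&\text{otherwise,}\end{cases}
\qquad\qquad
T^\sigma_\lambda=\begin{cases}U&\text{if }\lambda=1\text{ and }\sigma=1,\\ S^\sigma_\mu&\text{if }\lambda=\mu\sigma\text{ with }\mu\in\Lambda,\\ a&\text{otherwise,}\end{cases}
\]
respectively. Let $\rot(t_0,\dots,t_{35})=(t_1,\dots,t_{35},t_0)$ and $\bar X=(X_0,\dots,X_{35})$. We write $t^m{:}\,t'$ for the stack $g(t,g(t,\dots g(t,t')\dots))$ with $m$ copies of $t$ on top of $t'$.

The rules $\rho_0$ and $\rho_1$ are binary and use a single predicate symbol, whose arguments form five blocks:
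\[
\begin{array}{l|cc|cc}
\text{block} & \text{body of }\rho_0 & \text{head of }\rho_0 & \text{body of }\rho_1 & \text{head of }\rho_1\\ \hline
\text{unit} & U & U & U & U\\
\text{ring} & \bar X & \rot(\bar X) & B_0 & \rot(H_0)\\
\text{stacks} & g(U,L),\ L' & L,\ g(U,L') & L,\ U^{K-1}{:}\,L' & U^{K-1}{:}\,L,\ L'\\
\text{gain} & W,\ W' & W,\ W' & \lo(W),\ W' & W',\ \hi(W)\\
\text{registers} & (S^0_\lambda)_{\lambda\in\Lambda} & (T^0_\lambda)_{\lambda\in\Lambda} & (S^1_\lambda)_{\lambda\in\Lambda} & (T^1_\lambda)_{\lambda\in\Lambda}
\end{array}
\]
The registers detect forbidden words, and the gain block grows in actual derivations. The stacks provide weights for the words in which the proportion of letters $1$ differs from $1/K$. All remaining words bring the ring back to its initial position, because $36$ divides $K$.

We begin with satisfiability. Let $E(h,h')$ be the ground atom with unit $a$, with $s'$ at ring positions $18$ and $35$ and $s$ at the other ring positions, with stacks $a^h{:}\,a$ and $a^{h'}{:}\,a$, with gain block $(s,s')$, and with $a$ in every register.

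\begin{lemma}\label{lem:sat}
For $h,h'\ge K$, rule $\rho_0$ links $E(h,h')$ to $E(h-1,h'+1)$, and rule $\rho_1$ links $E(h,h')$ to $E(h+K-1,h'-K+1)$.
\end{lemma}
\begin{proof}
In both the body and the head, substitute $a$ for $U$, for the register variables, and for the variables under $\lo$ and $\hi$. Substitute the untouched parts of the stacks for $L$ and $L'$.

In the ring, the body of $\rho_1$ then requires $s$ at position $0$, $s'$ at position $18$, and equal terms at positions $2$ and $20$. Its head requires $s'$ at position $35$, $s$ at position $17$, and equal terms at positions $1$ and $19$. In the gain block, its body requires $s$ in the first place and its head requires $s'$ in the second. Every atom $E(\cdot,\cdot)$ meets all these requirements, and $\rho_0$ imposes none on these two blocks. Each remaining variable stands for $s$ or $s'$ on each side, so it has size $3$ on both sides.
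\end{proof}

We identify a word $w=w_0\cdots w_{\ell-1}$ with the sequence of rules $\rho_{w_0}\cdots\rho_{w_{\ell-1}}$.

\begin{lemma}\label{lem:weights}
Let $w$ be a word of length $\ell$, and suppose that $M$ does not halt within $\ell$ steps. There is a vector $\alpha$ of positive integers such that $\alpha\cdot v_0\ge\alpha\cdot v_\ell$ for every size run $v_0,\dots,v_\ell$ along $w$.
\end{lemma}
\begin{proof}
We may assume $\ell\ge1$. Let $t_1<\dots<t_n$ be the positions of the letter $1$ in $w$, and let $e=\sum_i\delta_{t_i}$. In a size run, the size $u$ of the unit is constant. We record how the other blocks behave.

\emph{Ring.} Let $y^t_j$ be the size at ring position $j-t$ after $t$ steps; this indexing cancels the rotation. If $w_t=0$, then $y^{t+1}=y^t$. If $w_t=1$, then Lemma~\ref{lem:gadget}(a) gives
\begin{equation}\label{eq:ring}
y^t_{t+2}=y^t_{t+20}\qquad\text{and}\qquad y^{t+1}=y^t+u\delta_t .
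\end{equation}

\emph{Stacks.} The size of the first stack changes by $(u+2)\bigl((K-1)n-(\ell-n)\bigr)=(u+2)(Kn-\ell)$. The size of the second changes by the opposite amount.

\emph{Registers.} Whenever the prefix of $w$ read so far ends with $\lambda\in\Lambda$, register $\lambda$ has size $u$. For $\lambda=1$ this holds because $T^1_1=U$. For $\lambda=\mu\sigma$ it follows by induction from $T^\sigma_\lambda=S^\sigma_\mu$. If $\lambda\sigma$ is forbidden, the body of $\rho_\sigma$ has the constant $a$ in register $\lambda$. Consequently, $u=0$ whenever $w$ has a forbidden factor.

\emph{Total size.} The ring and the stacks preserve their total size. Each body register is passed to at most one head register. So $\rho_0$ does not increase the total size, while $\rho_1$ adds $u$ in the gain block and at most $u$ in the registers. The total increase along $w$ is thus at most $2nu$.

Say that an argument \emph{pays} if, in every size run along $w$, its final size is at most its initial size minus $u$. If an argument pays, we give it weight $2n+1$, give all other arguments weight $1$, and are done. There are three cases, which depend only on $w$.

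\emph{Case 1: $\ell\ne Kn$.} One of the two stacks pays.

\emph{Case 2: $\ell=Kn$ and $e\ne0$.} As $36$ divides $\ell$, equation~\eqref{eq:ring} shows that the size at ring position $j$ changes by $u\,e(j)$. Since $e(j+18)=-e(j)$, we have $e(j)\le-1$ for some $j$. That position pays.

\emph{Case 3: $\ell=Kn$ and $e=0$.} We claim that $u=0$ in every size run, so that unit weights work. Here $n\ge1$ because $\ell\ge1$, and hence $n\ge2$ because $e=0$. Suppose a size run has $u>0$. Then $w$ has no forbidden factor. So each distance $t_{i+1}-t_i$ equals $k(\varepsilon)$ for a unique edge $\varepsilon$, and these edges form a walk $q_1\cdots q_n$ in $\Gamma$. By~\eqref{eq:mod}, there is an $m$ such that $t_i\equiv o(q_i)+m\pmod{36}$ for all $i$. By~\eqref{eq:ring}, the walk is executable from the state
\[
c(j)=\frac{y^0_{j+m}-y^0_{j+m+18}}{2u}.
\]
Its effect is $j\mapsto e(j+m)$, which is zero. By parts (c) and (b) of Lemma~\ref{lem:ring}, $M$ halts within $n\le\ell$ steps, a contradiction.
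\end{proof}

\begin{lemma}\label{lem:run}
If $M$ halts, there are a ground atom and an infinite concatenation of codes such that the corresponding rules can be applied in order, starting from that atom, and derive infinitely many atoms.
\end{lemma}
\begin{proof}
Let $q_1\cdots q_n$ be the closed walk of Lemma~\ref{lem:ring}(a), and let $w$ be the concatenation of the codes of its $n$ edges, beginning with the edge that leaves $q_1$. In the sum of their lengths, the offsets telescope and the terms $\pm72j$ cancel. So $w$ has length $Kn$ and contains $n$ letters $1$. The infinite word $www\cdots$ has no forbidden factor.

Let $N=n+1$. Start with unit $f(a)$, with $\num{N}$ at every ring position, with $Kn$ copies of $f(a)$ on each stack, with $\num{0}$ in both gain arguments, and with $a$ in every register. The blocks share only the variable $U$, which is always $f(a)$, so we can check them separately.

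After $t$ steps, ring position $j$ holds $\num{N+c(j+t+o(q_1))}$. Here $c$ is the state reached from zero by executing one node of the repeated closed walk for each letter $1$ read so far. Indeed, by~\eqref{eq:mod}, the letter $1$ belonging to $q_i$ is read when $t+o(q_1)\equiv o(q_i)\pmod{36}$. Since $|c(j)|\le n$ for all $j$, Lemma~\ref{lem:gadget}(b) applies to offset $0$ and the state $j\mapsto c(j+o(q_i))$.

During one copy of $w$, each stack loses $(K-1)n$ entries and receives equally many. So the stacks never run out.

By induction on the number of steps, register $\lambda$ holds $f(a)$ if the word read so far ends with $\lambda$, and holds $a$ otherwise. As no forbidden factor occurs, every register that is required to hold $a$ does so.

Finally, $\rho_1$ turns a gain block $(\num{m},\num{m'})$ into $(\num{m'},\num{m+1})$, and $\rho_0$ leaves it unchanged. So the derivation never stops, and its atoms have unbounded size.
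\end{proof}

\noindent\textbf{Dealing with arbitrary firing graphs.}
The two rules can be placed in any graph in which two distinct simple cycles meet.

\begin{theorem}\label{th:graph}
Let $G$ be a finite directed graph that does not have disjoint cycles. From a machine $M$ one can compute a binary program $\PP_{M,G}$, with one predicate symbol and with firing graph $G$, such that:
\begin{enumerate}
\item[(a)] if $M$ halts, then $\PP_{M,G}$ is not terminating;
\item[(b)] if $M$ does not halt within $\ell$ steps, then every cyclic path of $\PP_{M,G}$ of length at most $\ell$ is cycle-bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
Choose an SCC of $G$ that contains an edge and is not a simple cycle, and let $C$ be a shortest cycle in it. Some node $\nu_1$ of the SCC lies outside $C$, for otherwise an additional edge would give a shorter cycle. Let $\nu_0$ be a node of $C$.

Assign $\rho_0$ to $\nu_0$ and $\rho_1$ to $\nu_1$. To every other node assign an \emph{identity rule} for the same predicate symbol, with one tuple of distinct variables as both body and head. Then extend all atoms by one argument for each node $\nu'$, called \emph{flag} $\nu'$. In the rule of node $\nu$, flag $\nu'$ is
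\begin{itemize}
\item in the body: $a$ if $\nu'=\nu$, and a fresh variable otherwise;
\item in the head: $a$ if $(\nu,\nu')$ is an edge of $G$, and a second constant $b$ otherwise.
\end{itemize}
These rules form $\PP_{M,G}$. If $(\nu,\nu')$ is not an edge, the head of $\nu$ and the body of $\nu'$ clash at flag $\nu'$. If it is an edge, they have a common instance by Lemma~\ref{lem:sat}, namely $E(2K,2K)$ extended by the head flags of $\nu$. So the firing graph is $G$, and the flags never block a derivation that follows edges of $G$.

(a) To realize a code $1\,0^m$, where $m\ge1$, go from $\nu_1$ to $\nu_0$ along a shortest path, go around $C$ exactly $m-1$ times, and return to $\nu_1$ along a shortest path. In between, this walk visits $\nu_0$ exactly $m$ times and avoids $\nu_1$. Hence the derivation of Lemma~\ref{lem:run} can be carried out in $\PP_{M,G}$, starting with all flags equal to $a$.

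(b) Let $\pi$ be a cyclic path of length at most $\ell$. Start from $E(K\ell,K\ell)$ with all flags equal to $a$, and use Lemma~\ref{lem:sat} at each visit to $\nu_0$ or $\nu_1$. Both stack heights are at least $K$ before each step, so we obtain a sequence of linked atoms along $\pi$. By Lemma~\ref{lem:eq}(b), $\eq(\pi)$ is satisfiable.

Let $w$ be the word obtained from $\pi$ by deleting the identity rules. Dropping the flags and the identity steps from a size run along $\pi$ gives a size run along $w$. Take the weights of Lemma~\ref{lem:weights} for $w$, and give each flag weight $1$. All flags end with size $0$, so $\pi$ is non-increasing.
\end{proof}

\section{Dichotomy and Complexity}\label{sec:complexity}

For a function $F$ on the natural numbers, call a linear program $\PP$ \emph{$F$-cycle-bounded} if all its relevant cyclic paths of length at most $F(\|\PP\|)$ are cycle-bounded. Define \emph{$F$-cycle-size-bounded} programs in the same way.

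\begin{theorem}[Dichotomy]\label{th:dichotomy}
For a finite directed graph $G$, the following are equivalent.
\begin{enumerate}
\item $G$ has disjoint cycles.
\item Every linear cycle-bounded program with firing graph $G$ is terminating.
\item For some computable $F$, every linear $F$-cycle-bounded program with firing graph $G$ is terminating.
\end{enumerate}
If these conditions fail, then the last two already fail for binary programs with one predicate symbol.
\end{theorem}
\begin{proof}
Corollary~\ref{cor:disjoint} gives (1)$\Rightarrow$(2). For (2)$\Rightarrow$(3), let $F$ be constantly equal to the number of edges of $G$, which bounds the length of a basic cyclic path.

Suppose that (1) fails, and let $F$ be computable. Some machine $M$ halts, but not within $F(\|\PP_{M,G}\|)$ steps, for otherwise the halting problem would be decidable. By Theorem~\ref{th:graph}, $\PP_{M,G}$ is $F$-cycle-bounded and not terminating. It is binary and has one predicate symbol.
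\end{proof}

Taking for $G$ the graph with two nodes and all four edges gives counterexamples with two rules. Every graph with one node has disjoint cycles, so for linear programs two rules is the minimum.

\begin{corollary}\label{cor:unit}
For every computable $F$, some binary $F$-cycle-size-bounded program is not terminating.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:unit} to a machine $M$ that halts, but not within $F(\|\UU_M\|)$ steps.
\end{proof}

The obstacle is not confined to tests that enumerate paths.

\begin{theorem}\label{th:complexity}
Let $\mathcal{K}$ be one of the following classes of linear programs: the fully cycle-bounded programs; the fully cycle-bounded programs with a fixed firing graph $G$ that does not have disjoint cycles; the fully cycle-size-bounded programs. Then membership in $\mathcal{K}$ is $\Pi^0_1$-complete, and no recursively enumerable class of terminating programs contains $\mathcal{K}$.
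\end{theorem}
\begin{proof}
For the upper bound, it suffices to show that the test of one path $\pi$ is decidable. The set of non-negative integer solutions of a system of linear equations is effectively a finite union of sets $\{b+\sum_i n_ip_i\mid n_i\in\{0,1,2,\dots\}\}$, each given by finitely many vectors $b,p_1,p_2,\dots$~\cite{GS66}. This decides whether $\eq(\pi)$ has a solution. An affine function is non-negative on such a set exactly when it is non-negative at $b$ and its linear part is non-negative at every $p_i$. So the condition on $\alpha$ in Definition~\ref{def:cb} is a finite system of linear inequalities, whose solvability in positive integers is decidable.

For the lower bound, let $\mathcal{Q}_M$ be $\PP_{M,G}$ for the second class and $\UU_M$ for the other two. By Theorems~\ref{th:unit} and~\ref{th:graph}, $\mathcal{Q}_M$ belongs to $\mathcal{K}$ if $M$ does not halt, and is not terminating if $M$ halts. Hence $M\mapsto\mathcal{Q}_M$ reduces non-halting to membership in any class of terminating programs that contains $\mathcal{K}$. Every such class is therefore $\Pi^0_1$-hard, and so not recursively enumerable. By Theorem~\ref{th:sound}, $\mathcal{K}$ itself is such a class.
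\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Calautti et al.~\cite{CGMT16}, from which we take the size measure, the cycle constraints, and the criterion. We are not aware of an earlier counterexample to that criterion or of a lower bound on the paths it would have to examine. It belongs to a line of decidable conditions for finite grounding~\cite{CCIL08} that includes argument-restricted~\cite{LL09}, bounded~\cite{GMT13}, size-restricted~\cite{CGMT15}, and polynomially bounded programs~\cite{AZZ17}. By Theorem~\ref{th:unsound}, no class of terminating programs contains all cycle-bounded programs. By Theorem~\ref{th:complexity}, no decidable one contains even the fully cycle-bounded programs with two rules.

It is well known that separate termination arguments for separate loops must cover the compositions of those loops, and Example~\ref{ex:weights} is an instance of this phenomenon. The principle underlies binary unfoldings~\cite{CT99}, the framework of Dershowitz et al.~\cite{DLSS01}, and transition invariants~\cite{PR04}. Theorem~\ref{th:sound} is a bottom-up counterpart of these results, and we claim no novelty for its method.

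For size-change termination~\cite{LJB01}, compositions have only finitely many descriptions, so paths of computable length do suffice. Ben-Amram~\cite{BA08} proved that the problem becomes undecidable with difference constraints. Recently, Zhao et al.~\cite{ZZG26} proved that termination of a single linear-constraint loop over the integers is $\Pi^0_2$-complete. These undecidability results concern the termination of numerical systems. Our reductions must meet two further requirements. If the machine does not halt, \emph{every} cyclic path must have satisfiable constraints and one positive weight vector valid for all their solutions. If it halts, there must be an infinite derivation on actual terms, and not only on their sizes. The terms $\lo$ and $\hi$, together with the case analysis of Lemma~\ref{lem:weights}, are designed to meet both.

Several ingredients are standard. Complementary pairs of counters, and the replacement of positivity tests by loops and zero tests, are folklore. Reducing many operations to two by a cyclic shift is familiar from problems on matrix products, such as the boundedness problem of Blondel and Tsitsiklis~\cite{BT00}. Our registers perform bit-parallel string matching in the style of~\cite{BYG92}.

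\section{Conclusions}\label{sec:conclusions}

For linear programs, the cycle-bounded criterion is sound exactly on the firing graphs with disjoint cycles. On every other graph, examining all cyclic paths is sound but undecidable, and no computable cut-off is sound.

Our reductions use a binary function symbol and repeated variables in rule bodies, and in Theorem~\ref{th:graph} the arity of the predicate symbol depends on the machine. We leave open whether full cycle-boundedness is decidable when all function symbols have arity at most one, and whether the lower bound for unit weights holds for a fixed number of rules.

\begin{thebibliography}{99}

\bibitem{AZZ17} V.~Asuncion, Y.~Zhang, and H.~Zhang. Polynomially bounded logic programs with function symbols: A new decidable class. In \emph{AAAI}, 2017.

\bibitem{BYG92} R.~Baeza-Yates and G.~H. Gonnet. A new approach to text searching. \emph{Communications of the ACM} 35(10), 1992.

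\bibitem{BA08} A.~M. Ben-Amram. Size-change termination with difference constraints. \emph{ACM Transactions on Programming Languages and Systems} 30(3), 2008.

\bibitem{BT00} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. \emph{Systems \& Control Letters} 41(2), 2000.

\bibitem{CGMT15} M.~Calautti, S.~Greco, C.~Molinaro, and I.~Trubitsyna. Logic program termination analysis using atom sizes. In \emph{IJCAI}, 2015.

\bibitem{CGMT16} M.~Calautti, S.~Greco, C.~Molinaro, and I.~Trubitsyna. Using linear constraints for logic program termination analysis. \emph{Theory and Practice of Logic Programming} 16(3), 2016. arXiv:1512.04097.

\bibitem{CCIL08} F.~Calimeri, S.~Cozza, G.~Ianni, and N.~Leone. Computable functions in ASP: Theory and implementation. In \emph{ICLP}, 2008.

\bibitem{CT99} M.~Codish and C.~Taboch. A semantic basis for the termination analysis of logic programs. \emph{Journal of Logic Programming} 41(1), 1999.

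\bibitem{DLSS01} N.~Dershowitz, N.~Lindenstrauss, Y.~Sagiv, and A.~Serebrenik. A general framework for automatic termination analysis of logic programs. \emph{Applicable Algebra in Engineering, Communication and Computing} 12, 2001.

\bibitem{GS66} S.~Ginsburg and E.~H. Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific Journal of Mathematics} 16(2), 1966.

\bibitem{GMT13} S.~Greco, C.~Molinaro, and I.~Trubitsyna. Bounded programs: A new decidable class of logic programs with function symbols. In \emph{IJCAI}, 2013.

\bibitem{KM69} R.~M. Karp and R.~E. Miller. Parallel program schemata. \emph{Journal of Computer and System Sciences} 3(2), 1969.

\bibitem{LJB01} C.~S. Lee, N.~D. Jones, and A.~M. Ben-Amram. The size-change principle for program termination. In \emph{POPL}, 2001.

\bibitem{LL09} Y.~Lierler and V.~Lifschitz. One more decidable class of finitely ground programs. In \emph{ICLP}, 2009.

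\bibitem{Minsky67} M.~L. Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{PR04} A.~Podelski and A.~Rybalchenko. Transition invariants. In \emph{LICS}, 2004.

\bibitem{ZZG26} Y.~Zhao, T.~Zhao, and T.~Gan. On the termination of linear constraint loops. arXiv:2612.20477, 2026.

\end{thebibliography}

\end{document}
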